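# When Marks Make a Failure Trace Test Expressible in Computation Tree Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A failure trace test that contains loops need not be equivalent to any formula of computation tree logic (CTL). Bruda, Singh, Uddin, Zhang and Zuo proposed to handle loops by marking some actions and letting the formula refer to the marks. We determine what marks can achieve. Call a finite-state test *markable* if there is a CTL formula such that a finite process may pass the test exactly when its states and transitions can be marked so as to satisfy the formula. We show that a test is markable if and only if every finite process that passes it can do so along a walk made of a bounded number of pieces, none of which leaves a state twice. This is in turn equivalent to a two-variable condition on a finite monoid, and deciding it is PSPACE-complete. Adding fairness to CTL makes no further test markable, whereas CTL\* with marks expresses every finite-state test. A loop that alternates two actions and exits on a third is not markable. Consequently, CTL with existentially quantified propositions on the states of finite Kripke structures does not contain CTL\*.

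**Keywords:** model checking, model-based testing, failure trace, computation tree logic, propositional quantification, Kripke structure, factorization forest

## 1 Introduction

A finite-state system can be verified by running a test against it or by evaluating a temporal formula on it. A test has a state of its own, so it remembers part of what it has seen. A CTL model checker has no such memory: it labels each state of the system once for each subformula. The difference matters when a test contains a loop, since the test may then meet the same system state several times, each time in a different state of its own.

Bruda, Singh, Uddin, Zhang and Zuo [6] meet this difficulty when converting failure trace tests into CTL. Their step-by-step conversion turns a loop into an infinite formula. Their Theorem 7 asserts that a finite formula exists once an entry action of each loop may be *marked*. The formula is evaluated on the Kripke structure of the system, so a mark has to be an additional proposition of that structure. This raises a question that does not seem to have been asked: *for which tests do marks help?*

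We allow any finite number of marks, placed anywhere on the structure and chosen separately for each system. We require only that they cannot lie: if the system fails the test, then no marking may satisfy the formula. Without this requirement a single mark on the initial state could announce the verdict. A test that has such a formula is called markable.

For finite-state tests and finite processes we obtain the following results.

- A test is markable exactly when it can always be passed, if at all, along a walk with a bounded number of pieces, none of which leaves a state twice. Fairness operators do not change this class (Theorem 4).
- Markability is equivalent to an algebraic condition (Theorem 4) and is PSPACE-complete (Theorem 12). Roughly, a test that accepts a long alternation $xyxy\cdots$ in some context must also accept there a sequence of $x$ and $y$ containing a long run $xx\cdots x$.
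- A single loop with a fresh exit action is markable only when all its actions are equal (Corollary 10). The vending machine test that illustrates Theorem 7 of [6] is not markable (Example 1), so that theorem fails under our reading of marks.
- Every finite-state test becomes markable if CTL is replaced by CTL\* (Theorem 13).

Section 2 gives the background and Section 3 reviews previous work. Section 4 defines marks and the monoid of a test. Section 5 proves the characterization, Section 6 derives its consequences, and Section 7 concludes. As in [6], the name Proposition is reserved for results quoted from the literature.

## 2 Preliminaries

### 2.1 Temporal Logic

A Kripke structure is a finite directed graph in which every node has a successor and carries a set of atomic propositions. *Fair CTL* [12] is built from atomic propositions using $\lnot$, $\lor$ and the operators

$$\mathsf{EX}\,g,\qquad \mathsf E[g_1\,\mathsf U\,g_2],\qquad \mathsf E\Big(\mathsf G\,g_0\land\bigwedge_{i=1}^{r}\mathsf{GF}\,g_i\Big)\quad(r\ge0).$$

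The last operator asks for an infinite path on which $g_0$ always holds and each of $g_1,\dots,g_r$ holds infinitely often. CTL is the fragment with $r=0$, and its other operators are the usual abbreviations. CTL\* allows any linear temporal logic (LTL) formula over state formulae after $\mathsf E$.

We use the standard meaning of $\mathsf U$. In [6] the right argument of $\mathsf U$ must remain true forever. The existential and universal forms of that variant are

$$\mathsf E[g_1\,\mathsf U\,\mathsf{EG}\,g_2]\qquad\text{and}\qquad\lnot\mathsf{EGF}\lnot g_2\land\lnot\mathsf{EF}(\lnot g_1\land\mathsf{EF}\lnot g_2).$$

Both belong to fair CTL, so our negative results cover them.

### 2.2 Processes and Failure Trace Testing

Let $A$ be a finite set of actions and $A_\tau=A\cup\{\tau\}$. A *process* $p$ is a finite transition system with labels in $A_\tau$ and initial state $s_0$. Nondeterminism and cycles of internal actions are allowed. The *menu* $R(s)\subseteq A_\tau$ of a state $s$ is the set of labels of its outgoing transitions.

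A *walk* is a finite, possibly empty sequence of consecutive transitions. A *segment* is a walk whose transitions have pairwise distinct sources, that is, a simple path followed by at most one more transition. A *$k$-walk* is a concatenation of at most $k$ segments.

A *test* $t$ [15] is a finite transition system with state set $Q$, initial state $q_0$, and labels in $A_\tau\cup\{\theta,\gamma\}$. It runs in parallel with a process as follows.

- Either side may perform $\tau$ alone, and the two sides synchronize on actions of $A$.
- The test may perform $\gamma$, which ends the run successfully.
- The test may perform $\theta$ alone, but only if none of the moves above is possible.

We write $p\ \mathrm{may}\ t$, and say that $p$ passes $t$, if some run is successful. In examples we use prefix ($;$), choice ($\Box$), the inactive process $\mathrm{stop}$, and $\mathrm{pass}=\gamma;\mathrm{stop}$.

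### 2.3 Finite Monoids

In a finite monoid $M$ we write $\omega$ for a positive integer such that every $m^\omega$ is idempotent. We write $\langle x,y\rangle$ for the submonoid generated by $x$ and $y$. The monoid is *aperiodic* if $m^{\omega+1}=m^\omega$ for all $m$.

**Proposition 1** (Simon [21]). *Let $h:\Sigma^*\to M$ be a morphism into a finite monoid. Every nonempty word is the yield of a tree of height at most $9|M|$ whose leaves are letters, and in which every inner node either has two children or has children whose yields all have the same idempotent image under $h$.*

**Proposition 2** (Schützenberger, McNaughton and Papert, Kamp; see [11]). *If $L\subseteq\Sigma^*$ is recognized by a finite aperiodic monoid and $B\subseteq\Sigma$, then the set of infinite words with a prefix in $LB$ is definable in LTL.*

## 3 Previous Work

We take from [6] its definitions and the idea of marks, but none of its results. In particular, its conversion from formulae to tests cannot hold in general. The process $\tau;p\ \Box\ \tau;p'$ passes every test that $p$ passes, so no test expresses $\lnot\mathsf{EF}\,a$. For tests without $\theta$, Cerone and Hennessy [7] give an exact correspondence with fragments of recursive Hennessy–Milner logic.

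Without marks, our question belongs to the study of the common fragment of linear time and CTL [8]. Maidl [17] and Bojańczyk [5] treat the universal fragment of CTL. Benerecetti et al. [4] recently showed that the common fragment of LTL and CTL with past is decidable. Marks change the problem, because they allow counting and allow a formula to ignore transitions.

With marks we obtain the logic $\mathrm{EQ}^1\mathrm{CTL}$ under the structure semantics, whose model checking problem was studied by Kupferman [14]. Laroussinie and Markey [16] show that CTL with unrestricted propositional quantification has the power of monadic second-order logic. David, Laroussinie and Markey [9] show that two nested blocks of quantifiers already suffice. We are concerned with a single existential block, for which we know of no earlier characterization of the definable path properties.

Our negative argument follows the plan of Ajtai and Fagin [1]: build a positive instance, wait until it is marked, and then redirect edges between nodes that look alike. Their formulae are first order. Ours can express reachability and fair cycles, and the redirection has to preserve both.

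Bagan, Bonifati and Groz [3] classify regular languages by the complexity of finding one simple path labelled in the language. Amarilli, Groz and Wein [2] decompose optimal walks with a modular length constraint into boundedly many pieces, using a different notion of piece. Corollary 14 identifies all the regular languages for which boundedly many segments in our sense suffice.

## 4 Marks and the Monoid of a Test

### 4.1 Marked Kripke Structures

The Kripke structure $\mathbb X_\tau(p)$ has a node labelled $\Delta$ for each state of $p$. For each transition $(s,\lambda,s')$ it has a node labelled $\lambda$, with an edge from $s$ and an edge to $s'$. States with an empty menu have an edge to an unlabelled sink, which has a self-loop. Formulae are evaluated at $s_0$.

**Definition 1 (Markable test).** Let $\mathcal L$ be a temporal logic. A test $t$ is *$\mathcal L$-markable* if there is a formula $f\in\mathcal L$, using finitely many additional propositions called marks, such that for every process $p$

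$$p\ \mathrm{may}\ t\iff\text{some assignment of marks to the nodes of }\mathbb X_\tau(p)\text{ satisfies }f.$$

*Markable* alone means CTL-markable.

The structure is marked as it stands. It is neither unwound nor multiplied by the test.

The translation $\mathbb X$ of [6], which follows De Nicola and Vaandrager [10], differs from $\mathbb X_\tau$ in representing an internal transition by a direct edge. Once the sink is added, the two agree on processes without $\tau$. Our positive results use the extra nodes to mark internal transitions. Our negative results also hold for $\mathbb X$ with the ordinary semantics of fair CTL. Indeed, a formula over $\mathbb X(p)$ can be rewritten to skip the extra nodes:

- replace $\mathsf{EX}\,g$ by $\mathsf{EX}((\lnot\tau\land g)\lor(\tau\land\mathsf{EX}\,g))$;
- replace $g$ by $\tau\lor g$ on the left of $\mathsf U$ and under $\mathsf G$;
- replace $g$ by $\lnot\tau\land g$ on the right of $\mathsf U$ and under $\mathsf{GF}$.

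### 4.2 The Value of a Walk

Fix a test $t$. Whether it can perform $\theta$ depends only on its own state and on the menu of the process. For $R\subseteq A_\tau$, let $I_R\subseteq Q\times Q$ be the reflexive and transitive closure of the $\tau$ and $\theta$ moves that the test can make against a state with menu $R$. The relation $I=I_{\{\tau\}}$ uses $\tau$ moves only. Let $D_a$ be the $a$-transition relation of the test and $D_\tau$ the identity. Relations are composed from left to right.

Add to $Q$ a symbol $\checkmark$, meaning that success is already secured. Let $W_R$ consist of $\checkmark$ and the states from which a state offering $\gamma$ is reachable by $I_R$, or by $I_RD_\lambda I$ for some $\lambda\in R$. A *letter* is a pair $(R,\lambda)$ with $\lambda\in R$. Its value is the relation

$$[R,\lambda]=I_RD_\lambda I\ \cup\ (W_R\times\{\checkmark\}).$$

These relations generate a finite monoid $M$. Its identity is $1=[\{\tau\},\tau]$, as follows from $II_R=I_R$, $W_{\{\tau\}}\subseteq W_R$ and the definition of $W_R$. Put

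$$F_R=\{m\in M:(q_0,q)\in m\text{ for some }q\in W_R\}.$$

A transition $(s,\lambda,s')$ has value $[R(s),\lambda]$. The *value* $h(\pi)$ of a walk $\pi$ is the product of the values of its transitions. A walk from $s_0$ to $s$ is *successful* if its value is in $F_{R(s)}$.

**Lemma 3.**

1. *$p\ \mathrm{may}\ t$ if and only if $p$ has a successful walk.*
2. *Every extension of a successful walk is successful.*
3. *If $m[R,\lambda]\in F_{\{\tau\}}$ then $m\in F_R$.*

*Proof.* While the process stays in $s$, the test moves along $I_{R(s)}$. Hence the process moves of a successful run form a successful walk.

Conversely, let $\pi$ lead from $s_0$ to $s$. A pair $(q_0,q)\in h(\pi)$ with $q\in Q$ gives a run to $(s,q)$. If $q\in W_{R(s)}$ this run can be completed successfully, because $s$ can perform every label in its menu. A pair $(q_0,\checkmark)$ arises only when this situation occurs for a prefix of $\pi$. This proves Item 1.

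If $m\in F_R$ then $(q_0,\checkmark)\in m[R,\lambda]$, and every element of $M$ contains $(\checkmark,\checkmark)$. This proves Item 2. Item 3 holds because every predecessor of an element of $W_{\{\tau\}}$ under $[R,\lambda]$ is in $W_R$. ∎

For $m\in M$ and $Z\subseteq M$ we write $m\preceq Z$ if, for all $u,w\in M$ and $R\subseteq A_\tau$,

$$umw\in F_R\ \Longrightarrow\ uZw\cap F_R\ne\emptyset.$$

Thus $m$ can be replaced by an element of $Z$, which may depend on the context. We use the following two rules freely; both are proved by making one replacement after the other.

- If $m\preceq Z$ and $m'\preceq Z'$ then $mm'\preceq ZZ'$.
- If $m\preceq Z$, and $z\preceq Z'$ for every $z\in Z$, then $m\preceq Z'$.

**Definition 2 (Tolerant test).** A test is *tolerant* if for all $x,y\in M$

$$(xy)^\omega\ \preceq\ \langle x,y\rangle\,x^\omega\,\langle x,y\rangle.\tag{1}$$

## 5 The Markable Tests Are the Tolerant Tests

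**Theorem 4.** *For a finite-state test $t$ the following are equivalent.*

1. *$t$ is CTL-markable.*
2. *$t$ is fair-CTL-markable.*
3. *There is a $k$ such that every finite process that passes $t$ has a successful $k$-walk.*
4. *$t$ is tolerant.*

*When they hold, a bound $k$ and a CTL formula can be computed from $t$, and only transitions need to be marked.*

*Proof.* Item 4 implies Item 3 by Lemma 7, and Item 3 implies Item 1 by Lemma 8. Both constructions are effective. Item 1 trivially implies Item 2, and Item 2 implies Item 4 by Lemma 9. ∎

### 5.1 From Tolerance to Walks with Few Segments

In this subsection $t$ is tolerant. We first show that along a path with loops attached, a bounded number of loop traversals is enough.

**Lemma 5.** *There is a $K\ge1$ such that for all $n$ and all $x_0,y_1,x_1,\dots,y_n,x_n\in M$*

$$x_0y_1x_1\cdots y_nx_n\ \preceq\ \{x_0y_1^{j_1}x_1\cdots y_n^{j_n}x_n:\ j_i\ge0,\ j_1+\dots+j_n\le K\}.$$

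*Proof.* Put $r=2|M|+\omega$. We first show that $xyx=x$ implies

$$x\ \preceq\ \{xy^{l_1}x\cdots y^{l_r}x:\ l_1+\dots+l_r<r\}.\tag{2}$$

We have $x=xy(xy)^\omega x$, so $x\preceq xy\langle x,y\rangle x^\omega\langle x,y\rangle x$ by (1). Every element of $\langle x,y\rangle$ is a product of fewer than $|M|$ generators. Each element on the right is therefore given by a word in $x$ and $y$ that begins and ends with $x$ and contains $x^\omega$. This word has at most $r$ letters $x$ and fewer than $2|M|$ letters $y$.

Two operations preserve its value: replacing the first $x$ by $xyx$, and replacing $x^\omega$ by $x^{2\omega}$. Using the first operation fewer than $\omega$ times, we can bring the number of letters $x$ to exactly $r+1$. There are then fewer than $r$ letters $y$, which proves (2).

Now fix $u,w,R$ with $ux_0y_1\cdots y_nx_nw\in F_R$. Among the exponents $j_1,\dots,j_n$ that keep the product in $F_R$, choose ones with the least sum $J$. The product then has $J$ occurrences of factors $y_i$. Colour each pair $\alpha<\beta$ of occurrences by the value of $\alpha$ together with the value of the part strictly between $\alpha$ and $\beta$.

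By Ramsey's theorem there is a $K$, depending only on $|M|$ and $r$, such that $J>K$ gives occurrences $\alpha_0<\dots<\alpha_{r+1}$ whose pairs all have the same colour $(y,x)$. The first three occurrences show that $xyx=x$. The part strictly between $\alpha_0$ and $\alpha_{r+1}$ has value $x$ and reads $xyx\cdots yx$, where the $r$ factors $y$ are $\alpha_1,\dots,\alpha_r$.

By (2) we can replace these occurrences by $l_1,\dots,l_r$ copies of themselves, with $\sum l_i<r$, and remain in $F_R$. This contradicts the minimality of $J$. Hence $J\le K$. ∎

Lemma 5 does not yet bound the number of segments, since a retained loop may be as complicated as the original walk. The next lemma deals with this by performing the necessary traversals at other places, where they need few segments.

For a walk $\pi$, let $V_c(\pi)$ be the set of values of the $c$-walks with the same endpoints as $\pi$. Call $\pi$ *$c$-good* if $h(\rho)\preceq V_c(\rho)$ for every factor $\rho$ of $\pi$. A single transition is 1-good. The concatenation of a $c$-good and a $c'$-good walk is $(c+c')$-good.

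Every walk $\rho$ can be written as $\xi_0\eta_1\xi_1\cdots\eta_n\xi_n$, where each $\eta_i$ is closed and the *spine* $\xi_0\xi_1\cdots\xi_n$ repeats no state. To obtain this form, repeatedly advance to the last occurrence of the current state and then take one transition.

A *variant* of $\rho$ is a walk $\xi_0\eta_1^{j_1}\xi_1\cdots\eta_n^{j_n}\xi_n$ with $\sum j_i\le K$. It consists of at most $K+1$ segments and at most $K$ factors of $\rho$. So if $\rho$ is $c$-good and $z$ is the value of one of its variants, then

$$z\preceq V_{K+1+Kc}(\rho).\tag{3}$$

**Lemma 6.** *For every $c$ there is a $c'$, independent of the process, such that any concatenation of $c$-good walks that all have the same idempotent value is $c'$-good.*

*Proof.* Call the given walks *hops* and their common value $e$. A *stretch* is a concatenation of consecutive hops. Every nonempty stretch has value $e$. For a stretch $\sigma$, let $T(\sigma)\subseteq M$ be the set of values of the variants of the nonempty stretches contained in $\sigma$. This set grows with $\sigma$, and it is empty only if $\sigma$ is empty.

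By induction on $\ell\le|M|$ we find $c_\ell$ such that every stretch $\sigma$ with $|T(\sigma)|\le\ell$ is $c_\ell$-good. Take $c_0=0$. For $\ell>0$ it suffices to find $d$ such that $e\preceq V_d(\sigma)$ for every such nonempty $\sigma$. Indeed, every factor of $\sigma$ consists of a stretch inside $\sigma$ and at most two factors of hops, so we can then take $c_\ell=d+2c$.

Put $T=T(\sigma)$. Cut $\sigma$ from left to right into *blocks*, each as short as possible subject to having the full set $T$. This leaves a remainder with a smaller set. A block without its last hop also has a smaller set. Hence every block, and the remainder, is $b$-good for $b=c_{\ell-1}+c$.

If there are fewer than $6K+3$ blocks, then $\sigma$ is $(6K+3)b$-good. Otherwise write

$$\sigma=\alpha_1\cdots\alpha_K\ \beta\,\sigma'\,\beta'\ \alpha_{K+1}\cdots\alpha_{2K}.$$

Here $\beta$ and $\beta'$ are blocks, $\sigma'$ is a nonempty stretch, and each $\alpha_i$ consists of three blocks. The remainder is appended to $\alpha_{2K}$. Every $\alpha_i$ is $4b$-good.

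*The outer parts.* Let $z\in T$. The middle block of $\alpha_i$ contains a stretch $\rho$ that has a variant of value $z$. The parts of $\alpha_i$ before and after $\rho$ are nonempty stretches, so they have value $e$. By (3),

$$eze\preceq V_{b'}(\alpha_i),\qquad\text{where } b'=8b+K+1+Kb.$$

Also $e\preceq V_{b'}(\alpha_i)$. With $Z=\{e\}\cup eTe$ we thus have $m\preceq V_{b'}(\alpha_i)$ for all $m\in Z$ and all $i$.

*The middle part.* Let $z_0$ be the value of the spine of $\sigma'$. The spine is a segment, so $ez_0e\preceq V_{2b+1}(\beta\sigma'\beta')$. Put $d=2Kb'+2b+1$, which is at least $(6K+3)b$. Combining the parts gives

$$m\preceq V_d(\sigma)\quad\text{for every }m\in Z^K(ez_0e)Z^K.\tag{4}$$

*Conclusion.* Write $e=(e\,h(\sigma')\,e)^{K+1}$, expand every copy of $h(\sigma')$ into its spine pieces and loops, and apply Lemma 5. Each product on the right side of that lemma has the form $(ez_1e)\cdots(ez_{K+1}e)$. Every $z_i$ is the value of a variant of $\sigma'$, so $z_i\in T$. At most $K$ loops are traversed in total, so some $z_i$ equals $z_0$.

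Padding with factors $e$, we get $e\preceq Z^K(ez_0e)Z^K$. Together with (4) this gives $e\preceq V_d(\sigma)$. ∎

**Lemma 7.** *If $t$ is tolerant, there is a $k$ such that every process that passes $t$ has a successful $k$-walk.*

*Proof.* Apply Proposition 1 to the sequence of letters of a walk. Leaves are 1-good, nodes with two children are handled by concatenation, and the other nodes by Lemma 6. The height is bounded, so there is a $k$ for which every walk of every process is $k$-good.

If $\pi$ is successful and ends in $s$, apply $h(\pi)\preceq V_k(\pi)$ with $u=w=1$ and $R=R(s)$. ∎

### 5.2 From Walks with Few Segments to CTL Formulae

**Lemma 8.** *If every process that passes $t$ has a successful $k$-walk, then $t$ is CTL-markable, with marks needed only on transitions.*

*Proof.* We use marks $P_{i,m}$ for $1\le i\le k$ and $m\in M$. The mark $P_{i,m}$ is meant for a transition of the $i$-th segment that is reached with value $m$. Define

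$$\begin{aligned}
\mathit{menu}_R&=\Delta\land\bigwedge_{\lambda\in R}\mathsf{EX}\lambda\land\bigwedge_{\lambda\in A_\tau\setminus R}\lnot\mathsf{EX}\lambda,\\
\mathit{on}_i&=\lnot\Delta\land\bigvee_mP_{i,m},\\
\mathit{at}_{i,m}&=\mathsf{EX}P_{i,m}\land\bigwedge_{m'\ne m}\lnot\mathsf{EX}P_{i,m'},\\
\mathit{step}_i&=\bigvee_{m,R}\Big(\mathit{at}_{i,m}\land\mathit{menu}_R\land\bigwedge_{\lambda\in R}\mathsf{AX}\big((\mathit{on}_i\land\lambda)\to\mathsf{EX}\,\mathit{at}_{i,m[R,\lambda]}\big)\Big).
\end{aligned}$$

Put $f_{k+1,m}=\bigvee\{\mathit{menu}_R:m\in F_R\}$, and for $i=k,\dots,1$ put

$$\begin{aligned}
\mathit{exit}_i&=\bigvee_{m,\,R,\,\lambda\in R}\Big(\mathit{at}_{i,m}\land\mathit{menu}_R\land\mathsf{EX}\big(\lambda\land\mathsf{EX}f_{i+1,m[R,\lambda]}\big)\Big),\\
f_{i,m}&=f_{i+1,m}\lor\big(\mathit{at}_{i,m}\land\mathsf E[(\mathit{on}_i\lor\mathit{step}_i)\ \mathsf U\ \mathit{exit}_i]\big).
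\end{aligned}$$

The required formula is $f_{1,1}$.

Consider first an arbitrary marking. We claim that if a state $s$ satisfies $f_{i,m}$, then some walk $\pi$ from $s$ to a state $s'$ has $m\,h(\pi)\in F_{R(s')}$. The proof is by downward induction on $i$. The case $i=k+1$ and the first disjunct are immediate.

For the second disjunct, a witness of the until formula alternates between states satisfying $\mathit{step}_i$ and transitions satisfying $\mathit{on}_i$. It ends in a state satisfying $\mathit{exit}_i$. No state satisfies $\mathit{at}_{i,m'}$ for two different $m'$. Hence, after each initial part $\rho$ of the witness, the current state satisfies $\mathit{at}_{i,mh(\rho)}$. At the last state, $\mathit{exit}_i$ supplies one more transition, after which the induction hypothesis applies. This proves the claim. By Lemma 3, $f_{1,1}$ implies $p\ \mathrm{may}\ t$.

Conversely, let $\sigma_1\cdots\sigma_k$ be a successful walk, where each $\sigma_i$ is a possibly empty segment. Put $P_{i,m}$ on each transition of $\sigma_i$, where $m$ is the value of the part of the walk that precedes it. Every state left by $\sigma_i$ then has exactly one outgoing transition satisfying $\mathit{on}_i$, and that transition has exactly one mark with index $i$. So all these states, except possibly the last, satisfy $\mathit{step}_i$.

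By downward induction on $i$, the last of them satisfies $\mathit{exit}_i$, and the first state of $\sigma_i$ satisfies $f_{i,h(\sigma_1\cdots\sigma_{i-1})}$. For an empty $\sigma_i$ the first disjunct is used. ∎

### 5.3 From Fair CTL Formulae to Tolerance

**Lemma 9.** *Let $t$ be a test that is not tolerant, and let $f$ be a fair CTL formula with marks. There is a process $p$ that passes $t$ and has the following property: if some marking of $\mathbb X_\tau(p)$ satisfies $f$, then so does some marking of $\mathbb X_\tau(p')$ for a process $p'$ that does not pass $t$.*

*Proof.* Choose $u,x,y,w\in M$ and $R_0\subseteq A_\tau$ with

$$u(xy)^\omega w\in F_{R_0},\qquad u\langle x,y\rangle x^\omega\langle x,y\rangle w\cap F_{R_0}=\emptyset.\tag{5}$$

The *type* of a node in a marked structure is the set of subformulae of $f$ that it satisfies. Let $N$ be the number of sets of subformulae of $f$. Choose $n\ge N(\omega+1)$ with $n\equiv-1\pmod\omega$.

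**The process $p$.** Let $\Omega$ be a state whose only transition is a $\tau$-loop. For $m\in M$, fix a word $(R_1,\lambda_1)\cdots(R_j,\lambda_j)$ of value $m$, with $j\ge2$, whose first and last letters are $(\{\tau\},\tau)$. An *$m$-wire* is a path of transitions labelled $\lambda_1,\dots,\lambda_j$, with fresh inner states. The source of its $i$-th transition also has a transition to $\Omega$ for every label in $R_i\setminus\{\lambda_i\}$.

Wires are joined at their ends. Each starts with $\tau$, so an $m$-wire has value $m$ even when two wires leave the same state. In the diagrams below, arrows stand for wires.

A *ring of depth $0$* at a state $v$ is a $y$-wire from $v$ to $v$. A *ring of depth $d>0$* at $v$ is a cycle

$$v\xrightarrow{y}\cdot\xrightarrow{x}v_1\xrightarrow{x}v_2\xrightarrow{x}\cdots\xrightarrow{x}v_n\xrightarrow{x}\cdot\xrightarrow{y}v$$

together with a ring of depth $d-1$, called a *child*, at each $v_i$. The *rim* of a ring is its own cycle, viewed as a cycle of nodes of $\mathbb X_\tau(p)$. The process $p$ is the chain

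$$s_0\xrightarrow{u}\cdot\xrightarrow{x}v_1\xrightarrow{x}\cdots\xrightarrow{x}v_n\xrightarrow{x}\cdot\xrightarrow{y}\cdot\xrightarrow{w}s_{\rm end}$$

with a ring of depth $N$ at each $v_i$. The state $s_{\rm end}$ has a transition to $\Omega$ for every label in $R_0$.

Consider the walk to $s_{\rm end}$ that goes once around every ring. Inside a ring of depth $d$ it reads $y(xy)^{j_d}$, where $j_0=0$ and $j_d=1+n(j_{d-1}+1)$. Every $j_d$ is a multiple of $\omega$. The whole walk has value $u(xy)^{j_{N+1}}w=u(xy)^\omega w$, so $p$ passes $t$.

**The process $p'$.** Fix a marking of $\mathbb X_\tau(p)$ that satisfies $f$. This gives every node a type. On the rim of a ring, call $v_j$ a *leader* if no $v_i$ with $i<j$ has the same type. A *visit* to a ring at $v$ starts at $v$ with the first transition of the rim, and ends with the last transition of the rim.

The process $p'$ behaves like $p$, but it also records, for each visit in progress, the set of types seen during that visit. At most $N+1$ visits are in progress at any time, so $p'$ is finite. The records are discarded on entering $\Omega$. There is one change in behaviour:

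> Suppose that a visit to the child at $v_i$ of a ring $C$ ends, and that this visit has seen every type on the rim of $C$. Then its last transition is *diverted*: it leads to the leader $v_j$ of $C$ that has the type of $v_i$.

Note that $j\le i$. Every node $z$ of $\mathbb X_\tau(p')$ has an *original* $\bar z$ in $\mathbb X_\tau(p)$, obtained by forgetting the records. Give $z$ the marks of $\bar z$, and let $\mathrm{tp}(z)$ be the type of $\bar z$. Menus are preserved, and

$$\text{the successors of }z\text{ and of }\bar z\text{ have the same types.}\tag{6}$$

**The process $p'$ does not pass $t$.** We claim that a completed visit to a ring of depth $d$ either traverses $\omega$ consecutive $x$-wires or sees more than $d$ types. This is clear for $d=0$. Let $d>0$, and consider a completed visit to a ring $C$ of depth $d$ without $\omega$ consecutive $x$-wires.

The ring $C$ has at most $N$ leaders, and $v_1$ is one of them. Since $n\ge N(\omega+1)$, there is an index $a\le n-\omega$ such that none of $v_{a+1},\dots,v_{a+\omega}$ is a leader.

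Suppose that every child visit within our visit is diverted. Consider the last moment at which the visit is at one of $v_1,\dots,v_a$. It is then at $v_a$ and proceeds to $v_{a+1}$. It cannot enter a child at any of $v_{a+1},\dots,v_{a+\omega}$, since the diversion would return it to an index at most $a$. So it traverses $\omega$ consecutive $x$-wires, contrary to our assumption.

Some child visit is therefore not diverted. By induction it sees at least $d$ types, and it misses some type on the rim of $C$. The visit to $C$ traverses the whole rim, because diversions never move forward. Hence it sees at least $d+1$ types, which proves the claim.

There are at most $N$ types, so every completed visit to a ring of depth $N$ traverses $\omega$ consecutive $x$-wires. So does a walk to $s_{\rm end}$ that enters no ring. By (5), no walk of $p'$ to $s_{\rm end}$ is successful.

Any walk that avoids $\Omega$ can be extended to $s_{\rm end}$ by finishing the visits in progress and starting no new ones. By Lemma 3(2) it is not successful either. Finally, by Lemma 3(3), a successful walk ending in $\Omega$ would have a successful prefix that avoids $\Omega$. Thus $p'$ does not pass $t$.

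**Lifting paths.** Let $\Theta'\subseteq\Theta$ be sets of types. Suppose that in $\mathbb X_\tau(p)$ every node with type in $\Theta$ has a path, with all types in $\Theta$, to a node with type in $\Theta'$. We claim that the same holds in $\mathbb X_\tau(p')$.

Starting from $z$, choose such a path from $\bar z$ without repeated nodes and follow it. If a diversion occurs, the node reached still has its type in $\Theta$, and we start again from there.

A path without repeated nodes cannot both enter a ring and return to the state at which that ring is attached. So a diversion can only end a visit that was already in progress at the latest start. The number of visits in progress thus decreases from each start to the next, and eventually a path is followed to its end.

**The marked structure $\mathbb X_\tau(p')$ satisfies $f$.** We show by induction on the subformula $g$ that $z\models g$ if and only if $g\in\mathrm{tp}(z)$. Atomic propositions and Boolean connectives are immediate, and $\mathsf{EX}$ follows from (6).

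Let $g=\mathsf E[g_1\,\mathsf U\,g_2]$. If $z\models g$, then $g\in\mathrm{tp}(z)$ follows from (6) by working backwards along a witness. For the converse, lift paths with $\Theta$ the types containing $g$ and $\Theta'$ those containing both $g$ and $g_2$. The types met before $\Theta'$ is reached all contain $g_1$.

Let $g=\mathsf E(\mathsf G\,g_0\land\bigwedge_i\mathsf{GF}\,g_i)$, and let $\Theta$ be the types containing $g$. By (6), every node with type in $\Theta$ has a successor with type in $\Theta$. By lifting paths, it also has, for each $i$, a path within $\Theta$ to a node whose type contains $g_i$. Concatenating such steps and paths forever shows that $g\in\mathrm{tp}(z)$ implies $z\models g$.

Conversely, take an infinite path witnessing $z\models g$. Only finitely many visits are in progress at $z$. So on some tail of the path, every diversion ends a visit that lies entirely on the path.

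Consider such a diversion, from $v_i$ to $v_j$ on the rim of $C$. By the diversion rule, every type on that rim occurs on the path, and so contains $g_0$. In $\mathbb X_\tau(p)$ we replace the diversion by going to $v_i$ and then around the rim to $v_j$. Doing this for every diversion turns the originals of the tail into a path of $\mathbb X_\tau(p)$ on which $g_0$ always holds and every other $g_i$ holds infinitely often. Hence $g$ belongs to the type of the first node of the tail. Working backwards with (6) gives $g\in\mathrm{tp}(z)$.

Taking $g=f$ at the initial state completes the proof. ∎

## 6 Consequences of the Characterization

For a word $v=a_1\cdots a_j\in A^*$, write $\widehat v=[\{a_1\},a_1]\cdots[\{a_j\},a_j]$. By Lemma 3, $\widehat v\in F_\emptyset$ exactly when the process $a_1;\cdots;a_j;\mathrm{stop}$ passes the test.

### 6.1 Tests with One Loop

**Example 1 (A vending machine test that cannot be marked).** Example 3 of [6] converts the test

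$$t=\mathrm{coin};\big(\mathrm{coffee};\mathrm{pass}\ \Box\ \mathrm{coin};(\mathrm{tea};\mathrm{pass}\ \Box\ \mathrm{bang};(\mathrm{tea};\mathrm{pass}\ \Box\ t))\big).$$

Take $u=1$, $x=\widehat{\mathrm{coin\ coin}}$, $y=\widehat{\mathrm{bang}}$ and $w=\widehat{\mathrm{tea}}$. Then $(xy)^\omega w\in F_\emptyset$. A sequence of coins and bangs with four consecutive coins blocks the test before any drink is offered. Since $x^\omega=x^{2\omega}$, condition (1) fails. No fair CTL formula expresses this test, however many marks it uses.

**Corollary 10.** *Let $t=(a_1;\cdots;a_n;t)\ \Box\ (c;\mathrm{pass})$, where $n\ge1$, all these actions are in $A$, and $c$ differs from every $a_i$. Then $t$ is markable if and only if $a_1=\dots=a_n$.*

*Proof.* Suppose that every $a_i$ equals $a$, and let $u(xy)^\omega w\in F_R$. We show that $u(xy)^\omega x^\omega w\in F_R$. This is clear if $(q_0,\checkmark)\in u(xy)^\omega$. Otherwise $u(xy)^\omega$ leads the test to a state of its loop. The letters of $x$ then perform only $a$ and $\tau$, so $x^\omega=x^{n\omega}$ relates that state to itself. Thus $t$ is tolerant.

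Conversely, let $t$ be tolerant and $n\ge2$. Apply (1) with $x=\widehat{a_1\cdots a_{n-1}}$, $y=\widehat{a_n}$, $u=1$, $w=\widehat c$ and $R=\emptyset$. It follows that arbitrarily high powers of $a_1\cdots a_{n-1}$ are factors of powers of $a_1\cdots a_n$. A sufficiently long word with periods $n-1$ and $n$ has period 1 [13]. So all the $a_i$ are equal. ∎

Marks do add something. The test $t=a;a;t\ \Box\ c;\mathrm{pass}$ is markable. Without marks it is not even expressible in CTL\*, which cannot count modulo 2 along a single path [22].

**Corollary 11.** *Some CTL\* formula $\mathsf E\psi$, with $\psi$ in LTL, is not equivalent on finite Kripke structures to any formula $\exists P_1\cdots\exists P_j\,f$ with $f$ in fair CTL, under the structure semantics.*

*Proof.* Write $\mathit{next}(g)=(\Delta\lor\tau)\,\mathsf U\,g$ and

$$\psi=\mathit{next}(a\lor c)\land\Big(\big((a\to\mathsf X\,\mathit{next}(b))\land(b\to\mathsf X\,\mathit{next}(a\lor c))\big)\ \mathsf U\ c\Big).$$

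Then $\mathbb X_\tau(p)$ satisfies $\mathsf E\psi$ exactly when $p$ passes $t=a;b;t\ \Box\ c;\mathrm{pass}$. Apply Corollary 10 and Theorem 4. ∎

### 6.2 Deciding Markability

**Theorem 12.** *Deciding whether a test, given as a finite transition system, is markable is PSPACE-complete. Hardness holds for tests without $\theta$ over six actions.*

*Proof.* Elements of $M$ are relations of polynomial size, and the value of a letter is computable in polynomial time. Membership in $M$ or in $\langle x,y\rangle$ is checked by guessing a product one factor at a time. It is thus in PSPACE by Savitch's theorem [20]. The element $m^\omega$ is the first idempotent among the powers of $m$. So (1) can be checked in polynomial space, by enumerating the relations involved and the menus.

For hardness we reduce from universality of a nondeterministic finite automaton over a two-letter alphabet $B$, which is PSPACE-complete [18, 19]. Given such an automaton with language $L$, construct a test without $\theta$ that can offer $\gamma$ exactly after the traces

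$$B^*\,\#\,(ab)^*c\ \cup\ L\,\#\,\{a,b\}^*c.$$

If $L=B^*$, the test is expressed without marks by

$$\mathsf E\big[(\Delta\lor\tau\lor\textstyle\bigvee B)\ \mathsf U\ (\#\land\mathsf{EX}\,\mathsf E[(\Delta\lor\tau\lor a\lor b)\ \mathsf U\ c])\big].$$

If some $v\in B^*$ is not in $L$, then (1) fails for $u=\widehat{v\#}$, $x=\widehat a$, $y=\widehat b$, $w=\widehat c$ and $R=\emptyset$. ∎

### 6.3 Marks in CTL\*

**Theorem 13.** *Every finite-state test is CTL\*-markable.*

*Proof.* Put $n=|M|$. We mark each state $s$ with a function $\nu_s:\{1,\dots,n\}\to M$. We mark each transition $e$ with a strictly increasing partial map $\varphi_e$ on $\{1,\dots,n\}$. The formula states the following.

1. Every reachable state and transition has exactly one mark of the appropriate kind, and $\nu_{s_0}(1)$ is the identity of $M$.
2. For every reachable transition $e=(s,\lambda,s')$ and every $i$ in the domain of $\varphi_e$, we have $\nu_{s'}(\varphi_e(i))=\nu_s(i)\,[R(s),\lambda]$.
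3. Along some walk from $s_0$ to a state $s$, the composition of the maps $\varphi_e$ sends 1 to an index $i$ with $\nu_s(i)\in F_{R(s)}$.

The first two conditions are in CTL. Strictly increasing partial maps form an aperiodic monoid, because an order-preserving permutation of a finite set is the identity. For each $i$, the condition $\nu_s(i)\in F_{R(s)}$ is a state formula. By Proposition 2, the third condition is therefore in CTL\*.

Under the first two conditions, $\nu_s(i)$ in the third is the value of the walk. So the formula implies $p\ \mathrm{may}\ t$.

Conversely, take a shortest successful walk. It never reaches the same state twice with the same value, so each state occurs at most $n$ times. Number the occurrences of each state in order of time. Let $\nu_s(i)$ be the value of the walk up to the $i$-th occurrence of $s$, and arbitrary if there is no such occurrence.

Put $\varphi_e(i)=j$ if $e$ leads from the $i$-th occurrence of its source to the $j$-th occurrence of its target. A later traversal of $e$ has a larger number at both ends, so $\varphi_e$ is strictly increasing. This marking satisfies all three conditions. ∎

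### 6.4 Walks in a Regular Language

The combinatorial part of Theorem 4 is not specific to tests.

**Corollary 14.** *Let $L=h^{-1}(F)$, where $h:\Sigma^*\to M$ is a surjective morphism onto a finite monoid. Define $\preceq$ using $F$ in place of the sets $F_R$. Then (1) holds for all $x,y\in M$ if and only if there is a $k$ such that, in every finite directed graph with edge labels in $\Sigma$, any two vertices joined by a walk labelled in $L$ are joined by a $k$-walk labelled in $L$.*

*Proof.* The proofs in Section 5.1 use only (1) and the fact that $h$ is a morphism. This gives one direction.

For the other, let $u(xy)^\omega w\in F$. Condition (1) is trivial if $x=1$ or $y=1$, so we may represent $x$ and $y$ by nonempty words. Take a path of value $u$, followed by $(k+1)\omega$ paths of value $x$, followed by a path of value $w$. Attach a cycle of value $y$ at the end of each path of value $x$.

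The walk that goes once around every cycle is labelled in $L$. Hence so is some $k$-walk with the same endpoints. One of its segments must end during or at the end of each cycle traversal, so it makes at most $k$ such traversals. It therefore passes through $\omega$ consecutive paths of value $x$, as (1) requires. ∎

## 7 Conclusions

Marks let CTL follow a segment, because a segment leaves each state at most once and the memory of the test can be written on its transitions. A finite formula can chain a bounded number of segments. Theorem 4 shows that, for finite-state tests over finite processes, this is all that marks can do, even with fairness. Theorem 13 shows that the path formulae of CTL\* remove the limitation.

Three questions remain open. First, the number of marks in Lemma 8 depends on the test, and we do not know whether a fixed number suffices for all tolerant tests. Second, our positive results mark transitions, including internal ones. If only states may be marked then tolerance is still necessary, but we have not characterized that case. Third, we have treated may testing only. Must testing also constrains infinite runs, so it calls for a separate analysis.
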